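# A leave-one-out proof of the precise asymptotics of Sobolev training for random feature models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev training fits a model to both the values and the gradients of a target. For random feature (RF) models with sketched gradients, Fisher, Li, Marzouk and Schorlepp predicted the training and generalization errors in the proportional limit. They used a conjectured Gaussian equivalence, the replica method and operator-valued free probability. We prove their formulas without these tools. One leave-one-out argument, applied to the training samples, gives the fixed-point system. The same argument, applied to the rows of the hidden-weight matrix, evaluates the traces in that system. We allow any activation with a polynomially bounded weak derivative, including ReLU. For some degenerate activations the prediction needs a correction, which we also prove.

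## 1. Introduction

Many simulators return derivatives together with function values, and Sobolev training [2] puts both in the loss. To measure what the derivatives contribute, Fisher, Li, Marzouk and Schorlepp [1] studied an RF model trained on function values and $k$ random projections of the gradient. Their main result is a low-dimensional system that gives the errors when sample size, width and dimension grow proportionally.

Their derivation has three stages. They replace the features by Gaussian ones, solve the Gaussian problem with replicas, and evaluate the resulting traces by linear pencils and matrix-valued subordination. As they point out, the first two stages are not rigorous. We know of no earlier proof.

For the square loss there is a shorter route. Each sample contributes $k+1$ columns to a ridge regression, so deleting it is an explicit update of rank $k+1$. After this update, the normal equation already contains the overlap equations. The random matrix left in those equations is again a sum of independent terms of rank at most $k+1$, one for each input coordinate. The same argument therefore evaluates it.

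### 1.1 Main contributions

1. We prove the fixed-point description of [1], including existence and uniqueness of its solution and convergence of the overlaps and errors (Theorem 2.1).
2. We replace the linear pencils by an explicit equation (Proposition 2.1). For the errors, it reduces to two scalar equations with one-dimensional integrals, for every $k$.
3. We show that the prediction of [1] can fail when the activation or its derivative has mean zero, and we give the correct formula. None of the activations tabulated in [1] is affected.

Section 2 states the results and Section 3 draws consequences. Appendices A–E contain the complete proof.

**Remark 1.1.** We treat the setting of the main result of [1, Sections 2.1–2.2], with positive regularization and gradient weight. The variants discussed there in remarks, such as other losses or zero gradient weight, are not considered. We neither use nor prove asymptotic normality of the network output. The outside probabilistic results we use are listed in Appendix A.

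### 1.2 Related literature

#### 1.2.1 Errors of random feature models

Without gradient data, the errors were determined by Mei and Montanari [3], and Gaussian equivalence was proved by Hu and Lu [4]. Resolvent approaches include [5, 6]. Dandi et al. [11] average first over the data and then over the hidden weights, as we do, in a model with one gradient step on the hidden layer.

#### 1.2.2 Leave-one-out arguments

Our method is the classical one for sample covariance matrices [7] and regression estimators [8]. Liao, Couillet and Mahoney [9] use it with blocks of two columns. The closest result to our Proposition B.1 is by Morisset, Durmus and Hardy [10], who obtain a matrix fixed point and the test error for ridge regression with data augmentation. They assume Lipschitz feature maps, which excludes the gradient features of ReLU, and they use leave-two-out estimates. We avoid the second deletion by testing the normal equation against the estimator itself. The monotonicity argument in Lemma B.1 is a matrix version of that of Yates [12].

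#### 1.2.3 Functions of weakly correlated Gaussians

In place of Lipschitz concentration we use a moment bound of the type introduced by Taqqu [13]; see also [14]. Our proof of it uses Plackett's identity [15] and a simple case of Finner's inequality [16]. The expansion of the feature covariance follows the idea of El Karoui [17].

## 2. Theoretical result: Errors of Sobolev training in the proportional limit

### 2.1 Setup

Fix $k\ge1$, $m=k+1$ and $\alpha,\gamma,\lambda,\tau>0$. Let $p\to\infty$ with $n=\alpha p$ and $d=\gamma p$. Draw independently

- $\theta_0,\theta_1,\dots,\theta_p\sim\mathcal N(0,I_d/d)$, and put $\Theta=[\theta_1,\dots,\theta_p]$;
- a sketch $V\in\mathbb R^{d\times k}$ with independent standard normal entries;
- inputs $x_i\sim\mathcal N(0,I_d)$ and noise vectors $\eta_i\sim\mathcal N(0,C_\eta)$ in $\mathbb R^m$, for $i\le n$.

The activation $\sigma$ and the ridge function $\phi$ are locally absolutely continuous, with derivatives of at most polynomial growth. With the alignment $\varpi=V^\top\theta_0$, the observations are

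$$\Upsilon_i=y(\theta_0^\top x_i)+\eta_i,\qquad y(\omega)=\big(\phi(\omega),\ \varpi\,\phi'(\omega)\big).$$

Let $\Phi(x)\in\mathbb R^{p\times m}$ have rows $\big(\sigma(\theta_l^\top x),\ \sigma'(\theta_l^\top x)\,\theta_l^\top V\big)$. Then $\Phi(x)^\top w$ lists the value and the sketched gradient of the network $w^\top\sigma(\Theta^\top x)$. The trained weights $w^*$ minimize

$$\frac1{2n}\sum_{i=1}^n r_i^\top D_\tau r_i+\frac{\lambda}{2\alpha}\|w\|^2,\qquad r_i=\Upsilon_i-\Phi(x_i)^\top w,\quad D_\tau=\operatorname{diag}(1,\tau I_k).$$

Write $v^{\otimes2}=vv^\top$. At $w=w^*$, and for a fresh sample, define

$$\mathcal E_p=\mathbb E_{x,\eta}\big[(\Upsilon-\Phi(x)^\top w^*)^{\otimes2}\big],\qquad \mathcal R_p=\frac1n\sum_i r_i^{\otimes2}.$$

As in [1], subscripts $a,b,c$ denote the scalar, vector and $k\times k$ blocks. The $L^2$ and $H^1_k$ generalization errors are $(\mathcal E_p)_a$ and $\operatorname{tr}(\mathcal E_p)_c$. The training errors are $\frac12(\mathcal R_p)_a$ and $\frac12\operatorname{tr}(\mathcal R_p)_c$.

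For $\omega\sim\mathcal N(0,1)$, put

$$\kappa_j=\mathbb E[\sigma(\omega)\mathrm{He}_j(\omega)],\quad K_j=\operatorname{diag}(\kappa_j,\kappa_{j+1}I_k),\quad \bar y=\mathbb E_\omega[y(\omega)],\quad \bar y'=\mathbb E_\omega[\omega\, y(\omega)].$$

Let $\psi_0=\sigma(\omega)-\kappa_0-\kappa_1\omega$ and $\psi_1=\sigma'(\omega)-\kappa_1-\kappa_2\omega$, and let $K_*$ be the $m\times m$ covariance matrix of $(\psi_0,\psi_1,\dots,\psi_1)$. Its blocks have constant entries $\kappa_*^2$, $\rho=\mathbb E[\psi_0\psi_1]$ and $(\kappa_*')^2$.

Finally, let $U=[\mathbf 1_p,\Theta^\top V]$ and $\operatorname{tr}_p=p^{-1}\operatorname{tr}$. With $\odot$ the entrywise product, define for $m\times m$ matrices $X$ and $p\times p$ matrices $B$

$$
\begin{aligned}
\mathsf L(X)&=(UK_1XK_1U^\top)\odot\Theta^\top\Theta, & \mathsf L^*(B)&=\tfrac1pK_1U^\top(B\odot\Theta^\top\Theta)UK_1,\\
\mathsf N(X)&=(UXU^\top)\odot I_p, & \mathsf N^*(B)&=\tfrac1pU^\top(B\odot I_p)U,\\
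\mathsf C(X)&=\mathsf L(X)+\mathsf N(K_*\odot X), & \mathsf C^*(B)&=\mathsf L^*(B)+K_*\odot\mathsf N^*(B).
\end{aligned}
$$

All six maps preserve positive semidefiniteness. They are adjoint in pairs: for example, $\operatorname{tr}[\mathsf C^*(B)X]=\operatorname{tr}_p[B\,\mathsf C(X)]$.

### 2.2 The fixed-point system and the limiting errors

The overlaps of the trained network are

$$s_p=\mathbb E_x[\Phi(x)]^\top w^*,\qquad f_p=K_1U^\top\operatorname{diag}(\Theta^\top\theta_0)\,w^*,\qquad q_p=p\,\mathsf C^*(w^*w^{*\top}).$$

Given vectors $s,f$ and symmetric matrices $q$ and $\Sigma\ge0$, set

$$
\begin{gathered}
\mathcal E=C_\eta+\mathbb E_\omega[(y(\omega)-s)^{\otimes2}]+q-f\bar y'^\top-\bar y'f^\top,\\
\hat\Sigma=\alpha(D_\tau^{-1}+\Sigma)^{-1},\quad \hat f=\hat\Sigma\bar y',\quad \hat s=\hat\Sigma(\bar y-s),\quad \hat q=\alpha^{-1}\hat\Sigma\,\mathcal E\,\hat\Sigma,\\
A=\lambda I+\mathsf C(\hat\Sigma),\qquad \Xi=\mathsf C(\hat q)+\tfrac1\gamma\mathsf L(\hat f^{\otimes2})+\tfrac1{2\gamma}\mathsf N\big((K_2\hat s)^{\otimes2}\big).
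\end{gathered}\tag{2.1}
$$

The system is

$$\Sigma=\lim\mathsf C^*(A^{-1}),\qquad f=\tfrac1\gamma\lim\mathsf L^*(A^{-1})\,\hat f,\qquad q=\lim\mathsf C^*(A^{-1}\Xi A^{-1}),\tag{2.2}$$

$$\begin{cases}\hat s_j=0&\text{if }(K_0)_{jj}\ne0,\\ s_j=(\Gamma\hat s)_j&\text{if }(K_0)_{jj}=0,\end{cases}\qquad \Gamma=\tfrac1{2\gamma}K_2\lim\mathsf N^*(A^{-1})\,K_2.\tag{2.3}$$

The limits are taken with the hatted parameters held fixed.

**Theorem 2.1.** *The limits in (2.2)–(2.3) exist almost surely and are deterministic. For each $\varpi$ the system has exactly one solution with $\Sigma\ge0$. With this solution,*

$$(s_p,f_p,q_p)=(s,f,q)+o(1),\qquad \mathcal E_p=\mathcal E+o(1),$$

$$\mathcal R_p=\alpha^{-1}D_\tau^{-1}\hat q\,D_\tau^{-1}+o(1),\qquad \|w^*\|^2=\lim\operatorname{tr}_p[A^{-1}\Xi A^{-1}]+o(1).$$

*The terms $o(1)$ tend to zero in probability, both unconditionally and conditionally on any fixed value of $\varpi$.*

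**Remark 2.1.** The theorem compares with [1] as follows.

(a) If $\rho=0$ and $K_2\hat s=0$, then (2.1)–(2.3) is the system of [1]. Both conditions hold for ReLU, SiLU and erf, with any $\phi$. We have replaced $\theta_0\theta_0^\top$ by $I_d/d$ in the limits, which (E.1) justifies.

(b) The equality $K_2\hat s=0$ can fail only if $\kappa_0=0$ and $\kappa_2\mathbb E\phi\ne0$, or if $\kappa_1=0$ and $\kappa_3\mathbb E\phi'\ne0$. Section 3.2 shows that a correction is then needed.

(c) The Gaussian model of [1] takes $\rho=0$. The value of $\rho$ affects only off-diagonal blocks, and hence none of the errors (Section 3.1).

(d) The gradient training error is $\operatorname{tr}\hat q_c/(2\alpha\tau^2)$. The formula in [1], derived there for $\tau=1$, omits the factor $\tau^{-2}$.

### 2.3 Evaluating the traces

**Proposition 2.1.** *Let $X>0$ and $Y\ge0$ be $m\times m$ matrices, and let $u=(1,\zeta)$ with $\zeta\sim\mathcal N(0,I_k)$. There is exactly one $T\ge0$ with*

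$$T=K_1NK_1,\qquad N=\mathbb E\,\frac{uu^\top}{a(u)},\qquad a(u)=\lambda+u^\top\big[Y+K_1(X^{-1}+T/\gamma)^{-1}K_1\big]u.\tag{2.4}$$

*Put $L=T(I+XT/\gamma)^{-1}$ and $A=\lambda I+\mathsf L(X)+\mathsf N(Y)$. Then, almost surely,*

$$(\mathsf L^*,\mathsf N^*)(A^{-1})\to(L,N).\tag{2.5}$$

*For $X',Y'\ge0$ and $P=\mathsf L(X')+\mathsf N(Y')$, almost surely,*

$$(\mathsf L^*,\mathsf N^*)(A^{-1}PA^{-1})\to-\frac{\mathrm d}{\mathrm dt}\Big|_{t=0^+}(L,N)(X+tX',Y+tY').\tag{2.6}$$

Other symmetric directions follow by linearity. Taking $X=\hat\Sigma$ and $Y=K_*\odot\hat\Sigma$ gives every limit in Theorem 2.1, since $\operatorname{tr}_pB=\mathsf N^*(B)_a$.

Call a matrix *isotropic* if it has the form $\operatorname{diag}(X_a,X_cI_k)$ with scalar $X_a,X_c$. For isotropic $X$ and $Y$, uniqueness makes $L$ and $N$ isotropic. With $\beta_a=\kappa_1^2$, $\beta_c=\kappa_2^2$ and $\chi\sim\chi_k^2$, equation (2.4) becomes

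$$
\begin{gathered}
N_a=\mathbb E\frac1{\lambda+h_a+h_c\chi},\qquad N_c=\frac1k\,\mathbb E\frac{\chi}{\lambda+h_a+h_c\chi},\\
h_j=Y_j+X_jL_j,\qquad L_j=\frac{\beta_jN_j}{1+\beta_jX_jN_j/\gamma}\qquad(j=a,c).
\end{gathered}\tag{2.7}
$$

## 3. Consequences of the theory

### 3.1 Dependence of the errors on the alignment

The system is equivariant under conjugation by $\operatorname{diag}(1,O)$ with $O$ orthogonal. Hence $\Sigma$, $\hat\Sigma$ and $\Gamma$ are isotropic, and $s,f,\hat s,\hat f$ all have the form $(c,c'\varpi)$.

Average the linear equation for $q$ over these conjugations. The result is a closed equation for $q_a$ and $\operatorname{tr}q_c$, whose source is affine in $\|\varpi\|^2$. It involves only isotropic matrices, so $\rho$ does not appear, and (2.7) and its derivatives give all the coefficients. Each error thus converges in law to an affine function of a $\chi^2_k$ variable, as predicted in [1]. The noise enters only through $(C_\eta)_a$ and $\operatorname{tr}(C_\eta)_c$.

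### 3.2 A centered activation can learn a mean

Take $\sigma(z)=z^2-1$, $\phi\equiv1$ and $C_\eta=0$. Since $\kappa_0=0$, the formulas of [1] give $s_a=0$ and an $L^2$ generalization error of at least $1$.

In Theorem 2.1, as $\lambda\to\infty$, we have $\hat\Sigma_a=\alpha+O(\lambda^{-1})$, $\Gamma_a=2/(\gamma\lambda)+O(\lambda^{-2})$ and $q=O(\lambda^{-2})$. The limiting error is therefore

$$(1-s_a)^2+q_a=1-\frac{4\alpha}{\gamma\lambda}+O(\lambda^{-2}),$$

which is less than $1$ for large $\lambda$. The reason is that feature $l$ has mean $\|\theta_l\|^2-1$. Each mean is small, but together they form a vector of norm of order one.

## 4. Discussion and outlook

The proof needs only the first two moments of the features and bounds on their linear and quadratic forms. This is why the joint Gaussian equivalence left open in [1] can be bypassed. The exact deletion formulas are special to the square loss. Other convex losses, and the limit $\lambda\downarrow0$, would require further estimates.

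## Appendix A. Notation and standard estimates

Norms are Euclidean or operator norms. Inequalities between symmetric matrices refer to the semidefinite order.

We use a moment version of stochastic domination [18]. Write $X\prec a_p$ if $(\mathbb E\|X\|^r)^{1/r}\le C_{r,\varepsilon}\,p^\varepsilon a_p$ for all $r\ge1$ and $\varepsilon>0$, uniformly in any indices. Such bounds pass to sums, products, conditional expectations and maxima over polynomially many indices. Write $X\approx Y$ if $X-Y\prec p^{-c}$ for some $c>0$. This implies $X-Y\to0$ almost surely, and it survives multiplication by factors $\prec1$.

We use four classical facts, also in conditional form.

- **(S1)** Martingale differences satisfy $\|\sum_iX_i\|_{L^r}^2\le C_r\sum_i\|X_i\|_{L^r}^2$ for $r\ge2$ [19].
- **(S2)** If $g$ has independent centered entries with variance one and uniformly bounded moments of every order, then $b^\top g\prec\|b\|$ and $g^\top Bg-\operatorname{tr}B\prec\|B\|_F$ for deterministic $b,B$ [20].
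- **(S3)** $\mathbb P(\|\Theta\|>1+\gamma^{-1/2}+t)\le e^{-dt^2/2}$ [21].
- **(S4)** Mehler's formula: for jointly Gaussian standard normals $\xi,\xi'$ with correlation $r$, we have $\mathbb E[g(\xi)h(\xi')]=\sum_jg_jh_jr^j/j!$, where $g_j=\mathbb E[g(\xi)\mathrm{He}_j(\xi)]$.

By (S3) and the usual Gaussian and chi-square tail bounds, the inequalities

$$\|\Theta\|\le C,\qquad \max_{0\le a,b\le p}|\theta_a^\top\theta_b-\delta_{ab}|\le\frac{\log p}{\sqrt p},\qquad |U_{lj}|,|\varpi_j|\le\log p,\qquad U^\top U\ge\frac p2I\tag{A.1}$$

fail with probability $O(p^{-r})$ for every $r$. The quantities we estimate have polynomially bounded moments, so we may assume (A.1) when proving a bound $\prec$.

## Appendix B. Leave-one-out calculation for ridge regression with blocks

Fix an $m\times m$ matrix $D>0$. For $S\ge0$ write $\hat S=\alpha(D^{-1}+S)^{-1}$.

### B.1 Stability of the fixed point

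Call a bounded map $\Psi$ of the positive semidefinite cone into itself *admissible* if, for $t\ge1$,

$$D^{-1}+S\le t(D^{-1}+S')\quad\Longrightarrow\quad\Psi(S)\le t\,\Psi(S').$$

If $\Lambda>0$ and $\mathcal C,\mathcal C^*$ are positive linear maps, then $S\mapsto\mathcal C^*\big((\Lambda+\mathcal C(\hat S))^{-1}\big)$ is admissible. Indeed, the hypothesis gives $\Lambda+\mathcal C(\hat S)\ge t^{-1}(\Lambda+\mathcal C(\hat S'))$.

**Lemma B.1.** *An admissible map has a unique fixed point. For $S,S'\ge0$ and $\delta=\|S-\Psi(S)\|+\|S'-\Psi(S')\|$,*

$$\|S-S'\|\le C_D(1+\|S\|+\|S'\|)^2\,\delta.$$

*Proof.* An admissible map is monotone and continuous. Its iterates from $0$ are bounded, so they increase to a fixed point.

Let $t\ge1$ be minimal with $D^{-1}+S\le t(D^{-1}+S')$. Then $t\le1+\|D\|\|S\|$, and admissibility gives $S\le tS'+t\delta I$. If $t>1$, some unit vector $v$ gives equality in the definition of $t$, so

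$$(t-1)\,v^\top D^{-1}v=v^\top(S-tS')v\le t\delta.$$

Thus $S-S'\le(t-1)(D^{-1}+S')\le t\|D\|\delta\,(D^{-1}+S')$. Exchanging $S$ and $S'$ proves the bound, and uniqueness follows. ∎

### B.2 Mean and covariance of the weights

In this appendix, $\mathbb E$ denotes expectation given a $\sigma$-field $\mathcal F$. Conditionally on $\mathcal F$, let $(\Phi_i,\Upsilon_i)$, $i\le n=\alpha p$, be independent copies of $(\Phi,\Upsilon)\in\mathbb R^{p\times m}\times\mathbb R^m$. Let $\Lambda>0$ be $\mathcal F$-measurable with $\Lambda\prec1$. Put

$$H=\Lambda+\frac1p\sum_i\Phi_iD\Phi_i^\top,\quad G=H^{-1},\quad w=\frac1pG\sum_i\Phi_iD\Upsilon_i,\quad r_i=\Upsilon_i-\Phi_i^\top w.$$

Define $H_i,G_i,w_i$ by omitting sample $i$. With the arguments held fixed in the expectations, set

$$\mathcal C(X)=\mathbb E[\Phi X\Phi^\top],\qquad \mathcal C^*(B)=\tfrac1p\mathbb E[\Phi^\top B\Phi],\qquad \mathcal E(v)=\mathbb E[(\Upsilon-\Phi^\top v)^{\otimes2}].$$

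We make two assumptions.

- **(H1)** $\Upsilon\prec1$. If $b,B\prec1$ are independent of $\Phi$ given $\mathcal F$, then $\Phi^\top b\prec1$ and $\frac1p\Phi^\top B\Phi\approx\mathcal C^*(B)$.
- **(H2)** $G_i\prec1$.

**Proposition B.1.** *Suppose a fixed matrix $\Sigma\ge0$ satisfies $\Sigma\approx\mathcal C^*(\mathcal A^{-1})$, where $\mathcal A=\Lambda+\mathcal C(\hat\Sigma)$. Put*

$$\bar w=\mathcal A^{-1}\mathbb E[\Phi\hat\Sigma\Upsilon],\qquad \hat q_p=\alpha^{-1}\hat\Sigma\,\mathcal E(w)\,\hat\Sigma.$$

*Then, for $\mathcal F$-measurable $b,B\prec1$,*

$$\operatorname{tr}_p[BG]\approx\operatorname{tr}_p[B\mathcal A^{-1}],\qquad \tfrac1p\Phi_i^\top G\Phi_i\approx\Sigma(I+D\Sigma)^{-1},\tag{B.1}$$

$$b^\top w\approx b^\top\bar w,\qquad w^\top Bw\approx\bar w^\top B\bar w+\operatorname{tr}_p[B\mathcal A^{-1}\mathcal C(\hat q_p)\mathcal A^{-1}],\tag{B.2}$$

$$\frac1n\sum_ir_i^{\otimes2}\approx\alpha^{-1}D^{-1}\hat q_pD^{-1}.\tag{B.3}$$

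*Proof.* **Step 1: deleting a sample.** Let

$$S_i=\tfrac1p\Phi_i^\top G_i\Phi_i,\qquad W_i=(D^{-1}+S_i)^{-1}\le D,\qquad e_i=\Upsilon_i-\Phi_i^\top w_i.$$

Woodbury's formula gives

$$
\begin{aligned}
G&=G_i-\tfrac1pG_i\Phi_iW_i\Phi_i^\top G_i, & G\Phi_iD&=G_i\Phi_iW_i,\\
w&=w_i+\tfrac1pG_i\Phi_iW_ie_i, & Dr_i&=W_ie_i.
\end{aligned}\tag{B.4}
$$

Applying (H1) to $\mathcal F$-measurable unit vectors shows that $\Phi\prec\sqrt p$, and that $\mathcal C(X)\prec1$ and $\mathbb E[\Phi X\Upsilon]\prec1$ for fixed $X$. The minimal ridge loss is nonnegative, so $w^\top Hw\le\frac1p\sum_i\Upsilon_i^\top D\Upsilon_i\prec1$, and likewise $w_i^\top H_iw_i\prec1$. Hence $w,w_i,e_i\prec1$.

Also, $\Lambda+\mathcal C(\hat S)\ge\mathbb EH/(1+\|D\|\|S\|)$ and $(\mathbb EH)^{-1}\le\mathbb EG$. So $(\Lambda+\mathcal C(\hat S))^{-1}\prec1$ whenever $S\prec1$.

**Step 2: concentration.** Suppose that for each $i$, a statistic $F$ differs by $\prec1/p$ from one that does not involve sample $i$. Its Doob martingale differences are then $\prec1/p$, and (S1) gives $F\approx\mathbb EF$. By (B.4), this applies to $\operatorname{tr}_p[BG]$.

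Next let $Q$ be a polynomial of degree at most two that does not involve sample $i$, with $|Q(v)|\le M(1+v^\top H_iv)$ and $M\prec1$. Use the variable $H_i^{1/2}v$. In this variable the Hessian of $Q$ and its gradient at $w_i$ are $\prec1$, and the step from $w_i$ to $w$ is $\frac1pG_i^{1/2}\Phi_iW_ie_i\prec p^{-1/2}$. By (H1), the inner product of this step with the gradient is $\prec1/p$. Thus $Q(w)-Q(w_i)\prec1/p$.

In particular, every quadratic polynomial with $\mathcal F$-measurable coefficients of norm $\prec1$ satisfies

$$Q(w_i)\approx Q(w)\approx\mathbb EQ(w).\tag{B.5}$$

Taking for $Q(v)$ the entries of $\frac1n\sum_{j\ne i}(\Upsilon_j-\Phi_j^\top v)^{\otimes2}$ shows that $\frac1n\sum_jr_j^{\otimes2}$ also concentrates.

**Step 3: the resolvent.** Let $\Sigma_p=\mathbb E\,\mathcal C^*(G)$ and $\mathcal A_p=\Lambda+\mathcal C(\hat\Sigma_p)$. By (H1) and Step 2, $S_i\approx\Sigma_p$, so $\alpha W_i\approx\hat\Sigma_p$. The identity $GH=I$ now yields

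$$\operatorname{tr}_pB=\operatorname{tr}_p[BG\Lambda]+\frac1p\sum_i\operatorname{tr}\Big[\frac1p\Phi_i^\top BG_i\Phi_i\,W_i\Big]\approx\operatorname{tr}_p[BG\mathcal A_p].$$

Replacing $B$ by $\mathcal A_p^{-1}B$ gives $\operatorname{tr}_p[BG]\approx\operatorname{tr}_p[B\mathcal A_p^{-1}]$. The choices $B=\mathcal C(X)$ show that $\Sigma_p\approx\mathcal C^*(\mathcal A_p^{-1})$, so $\Sigma_p\approx\Sigma$ by Lemma B.1. Together with (B.4), this proves (B.1).

**Step 4: the normal equation.** This equation reads $\Lambda w=\frac1p\sum_i\Phi_iW_ie_i$. Take its inner product with $b+Bw$, and substitute (B.4) for $w$ in the $i$th term:

$$
\begin{aligned}
(b+Bw)^\top\Lambda w&=\frac1p\sum_i\Big[(b+Bw_i)^\top\Phi_iW_ie_i+e_i^\top W_i\,\frac{\Phi_i^\top BG_i\Phi_i}{p}\,W_ie_i\Big]\\
&\approx\frac1n\sum_i\Big[(b+Bw_i)^\top\Phi_i\hat\Sigma e_i+\frac1\alpha\,e_i^\top\hat\Sigma\,\mathcal C^*(B\mathcal A^{-1})\,\hat\Sigma e_i\Big].
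\end{aligned}
$$

Apply $\mathbb E$, integrating over sample $i$ first. This replaces $\Phi_i\hat\Sigma e_i$ by $\mathcal A\bar w-\mathcal C(\hat\Sigma)w_i$, and $e_i^{\otimes2}$ by $\mathcal E(w_i)$. Only quadratic polynomials in $w$ or $w_i$ remain, so (B.5) gives

$$(b+Bw)^\top\mathcal A(w-\bar w)\approx\operatorname{tr}_p[B\mathcal A^{-1}\mathcal C(\hat q_p)].$$

Replace $(b,B)$ by $(\mathcal A^{-1}b,\mathcal A^{-1}B)$. The case $B=0$ is the first part of (B.2). The case $b=0$ then gives the second.

Finally, $r_i\approx\alpha^{-1}D^{-1}\hat\Sigma e_i$. Taking the expectation of $r_i^{\otimes2}$ and using Step 2 proves (B.3). ∎

## Appendix C. Moments of the Sobolev features

In Appendices C and E, $\mathcal F$ is generated by $(\Theta,\theta_0,V)$, and $\mathbb E$ integrates over a fresh sample. Put $\mu=\mathbb E\Phi$ and $Z=\Phi-\mu$. The variables $\xi_l=\theta_l^\top x/\|\theta_l\|$ are standard normal. By (A.1), their correlation matrix $R$ has bounded norm, and its off-diagonal entries are at most $\delta=2p^{-1/2}\log p$ in absolute value.

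### C.1 Linear and quadratic forms

**Lemma C.1.** *If $b,B\prec1$ are independent of $x$ given $\mathcal F$, then $Z^\top b\prec1$ and $Z^\top BZ-\mathbb E[Z^\top BZ]\prec p^{3/4}$.*

*Proof.* Condition on everything except $x$, and absorb the factors $U_{lj}$ into $b$ and $B$. It suffices to treat vectors $z,z'$ whose $l$th entries are centered functions of $\xi_l$ with a common polynomial bound. Split $z=\ell+h$, where $\ell_l$ is linear in $\xi_l$ and $h_l$ is orthogonal to $1$ and $\xi_l$. Split $z'=\ell'+h'$ in the same way. Fact (S2) handles $b^\top\ell$ and $\ell^\top B\ell'$.

Take a fixed number of polynomially bounded functions $F_j$, with $F_j$ orthogonal to all polynomials of degree less than $\nu_j$. For distinct indices $l_j$ we claim that

$$\Big|\mathbb E\prod_jF_j(\xi_{l_j})\Big|\le C\,\delta^{\frac12\sum_j\nu_j}.\tag{C.1}$$

Near zero, the expectation is a smooth function of the correlations with bounded derivatives, since derivatives fall on the Gaussian density $\varphi$. This density satisfies $\partial\varphi/\partial R_{ab}=\partial_a\partial_b\varphi$. A derivative of order $t$ at zero correlation therefore equals $\prod_j\mathbb E[F_j\mathrm{He}_{n_j}]$ with $\sum_jn_j=2t$. It vanishes if $2t<\sum_j\nu_j$, and Taylor's theorem gives (C.1).

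We also need an elementary inequality. Consider a sum of products of nonnegative arrays, where every index occurs in at least two arrays and at most once in each. The sum is at most the product of the $\ell^2$ norms of the arrays. To see this, sum out one index at a time by Cauchy–Schwarz.

Expand $\mathbb E(b^\top h)^{2r}$ and group the terms by which indices coincide. By (C.1), each index occurring only once brings a factor $\delta$. Regard this factor as a constant vector in that index, of norm $\delta\sqrt p\prec1$. The elementary inequality gives $b^\top h\prec1$.

Expand the even moments of $\sum_{a\ne c}B_{ac}h_az'_c$ in the same way. A single index brings $\delta$ if it belongs to $h$, and $\delta^{1/2}$ if it belongs to $z'$. The corresponding constant vectors have norms $\prec1$ and $\prec p^{1/4}$. Hence this sum is $\prec p^{1/4}\|B\|_F\prec p^{3/4}$.

After centering, the diagonal sum $\sum_aB_{aa}h_az'_a$ is a linear form of the kind already treated, so it is $\prec\sqrt p$. The same bounds hold for $\ell^\top Bh'$. We conclude from $z^\top Bz'=\ell^\top B\ell'+h^\top Bz'+\ell^\top Bh'$. ∎

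### C.2 Means and covariances

Let $\epsilon_l=\|\theta_l\|^2-1$, and define

$$J_1=\operatorname{diag}(\Theta^\top\theta_0)\,UK_1,\qquad J_2=\tfrac12\operatorname{diag}(\epsilon)\,UK_2.$$

Both are $\prec1$, and $f_p=J_1^\top w^*$.

**Lemma C.2.** *We have $\mathbb E\Upsilon\approx\bar y$ and $\mathbb E\Upsilon^{\otimes2}\approx C_\eta+\mathbb E_\omega\, y(\omega)^{\otimes2}$. For every fixed $m\times m$ matrix $X$,*

$$\mu\approx UK_0+J_2,\qquad \mathbb E[ZX\Upsilon]\approx J_1X\bar y',\qquad \mathbb E[ZXZ^\top]\approx\mathsf C(X)+\tfrac1{2d}UK_2XK_2U^\top.$$

*Proof.* For polynomially bounded $g$, a change of variables shows that $\mathbb E[g(t\xi)\mathrm{He}_j(\xi)]$ is smooth in $t>0$. In particular,

$$\mathbb Eg(t\xi)=g_0+\tfrac12(t^2-1)g_2+O\big((t^2-1)^2\big).$$

This proves the claims about $\Upsilon$. Integration by parts gives $(\sigma')_j=\kappa_{j+1}$, so it also gives $\mu$ with entrywise error $\prec1/p$.

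By (S4), $\operatorname{Cov}\big(g(\theta_l^\top x),h(\theta_0^\top x)\big)-g_1h_1\,\theta_l^\top\theta_0\prec1/p$. This gives the formula for $\mathbb E[ZX\Upsilon]$.

For the last formula, let $M_{ac}=R_{ac}^2-1/d$ for $a\ne c$, and $M_{aa}=0$. Given $\theta_a$ and $\theta_c$ with $a\ne c$, the terms $M_{al}M_{lc}$, $l\ne a,c$, are independent and $\prec p^{-2}$. The fourth moments of a uniform unit vector show that their mean is

$$\frac{1+2R_{ac}^2}{d(d+2)}-\frac1{d^2}=\frac{2M_{ac}}{d(d+2)}\prec p^{-3}.$$

So $(M^2)_{ac}\prec p^{-3/2}$ by (S1), while $(M^2)_{aa}\prec1/p$. Bounding $\|M^2\|$ by its largest absolute row sum gives $M\prec p^{-1/4}$.

Now apply (S4) to the off-diagonal covariances of $g(\Theta^\top x)$ and $h(\Theta^\top x)$. The terms of order at least three have entries $\prec p^{-3/2}$, and hence Frobenius norm $\prec p^{-1/2}$. In the first two terms, the Hermite coefficients act as diagonal matrices within $\prec p^{-1/2}$ of $g_jI$ and $h_jI$. Therefore

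$$\operatorname{Cov}\big(g(\Theta^\top x),h(\Theta^\top x)\big)\approx g_1h_1\,\Theta^\top\Theta+\big(\operatorname{Cov}(g(\xi),h(\xi))-g_1h_1\big)I+\frac{g_2h_2}{2d}\mathbf 1_p\mathbf 1_p^\top.$$

Take $g,h\in\{\sigma,\sigma'\}$, restore the factors $U_{lj}$, and sum against $X$. ∎

## Appendix D. Proof of Proposition 2.1

The map $T\mapsto K_1NK_1$ in (2.4) is admissible for $D=X/\gamma$, by the argument preceding Lemma B.1. So $T$ exists and is unique.

### D.1 One resolvent

Rotate $\mathbb R^d$ so that the columns of $V$ lie in the first $k$ coordinates. Then $U$ involves only the first $k$ rows of $\Theta$. In the factor $\Theta^\top\Theta$, replace these rows by independent copies. This changes the values of $\mathsf L$, and $A^{-1}$, by matrices of bounded rank and norm $\prec1$. The normalized traces in (2.5) thus change by $\prec1/p$.

After the replacement,

$$A=\Lambda+\frac1p\sum_{i=1}^d\Phi_i\frac X\gamma\Phi_i^\top,\qquad \Lambda=\lambda I+\mathsf N(Y),\qquad \Phi_i=\operatorname{diag}(g_i)\,UK_1,$$

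where the $g_i\sim\mathcal N(0,I_p)$ are independent of each other and of $U$.

Apply Proposition B.1 given $U$, with $\Upsilon=0$, $D=X/\gamma$, and $\gamma$ in place of $\alpha$. Assumption (H1) follows from (S2), and (H2) from $\Lambda\ge\lambda I$. Here $\mathcal C(\cdot)=\mathsf N(K_1\cdot K_1)$. For the candidate $\Sigma=T$ we therefore have $\mathcal A=\operatorname{diag}(a(u_l))$, where $u_l$ are the rows of $U$.

Given $V$, the vectors $V^\top\theta_l$ are independent centered Gaussians with covariance $V^\top V/d\approx I_k$. By (S1),

$$\mathsf N^*(\mathcal A^{-1})=\frac1p\sum_l\frac{u_lu_l^\top}{a(u_l)}\approx N,\qquad \mathcal C^*(\mathcal A^{-1})\approx K_1NK_1=T.$$

The proposition thus applies, and (B.1) gives

$$\mathsf N^*(A^{-1})\approx N,\qquad \mathsf L^*(A^{-1})=\frac1d\sum_i\frac1p\Phi_i^\top A^{-1}\Phi_i\approx L.\tag{D.1}$$

### D.2 Two resolvents

Each entry of $(\mathsf L^*,\mathsf N^*)\big((A+tP)^{-1}\big)$ has the form $F_p(t)=\operatorname{tr}_p[Q(A+tP)^{-1}]$, where $Q$ is a value of $\mathsf L$ or $\mathsf N$. Hölder's inequality for the normalized Schatten norms gives

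$$|F_p''(t)|\le2\lambda^{-3}\|Q\|_3\|P\|_3^2\qquad(t\ge0).$$

By Hölder again, these norms are controlled by $\|\Theta\|$ and the empirical sixth moments of the columns of $U$. Almost surely, they are eventually bounded by a constant. Thus $|F_p'(0)-(F_p(t)-F_p(0))/t|\le Ct$. Let $p\to\infty$ using (D.1), and then let $t\downarrow0$. This proves (2.6), including existence of the derivative. ∎

## Appendix E. Proof of Theorem 2.1

### E.1 Existence and uniqueness

The limits exist by Proposition 2.1. The map $\Sigma\mapsto\lim\mathsf C^*(A^{-1})$ is a bounded limit of admissible maps, so it has a unique fixed point by Lemma B.1. The map commutes with conjugation by $\operatorname{diag}(1,O)$. Hence $\hat\Sigma>0$ and $\Gamma\ge0$ are isotropic, and the equations determine $f$ and $s$.

The equation for $q$ is affine. Its linear part is the positive map

$$\mathcal M(q)=\lim\mathsf C^*\big(A^{-1}\mathsf C(\alpha^{-1}\hat\Sigma q\hat\Sigma)A^{-1}\big).$$

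For $Q=D_\tau^{-1}+\Sigma$ we have $\alpha^{-1}\hat\Sigma Q\hat\Sigma=\hat\Sigma$. Since $\mathsf C(\hat\Sigma)\le A$, it follows that $\mathcal M(Q)\le\Sigma\le cQ$ for some $c<1$. So $\mathcal M$ is a contraction in the norm $\|Q^{-1/2}qQ^{-1/2}\|$, and $q$ exists and is unique.

From now on, $\Sigma$ and the other parameters denote this solution.

### E.2 Applying the leave-one-out calculation

The mean $\mu$ may have norm of order $\sqrt p$. We therefore set $\Pi=(I+\mu\mu^\top)^{-1/2}$ and apply Proposition B.1 to the features $\Pi\Phi$, with $\Lambda=\lambda\Pi^2$ and $D=D_\tau$. The minimizer of that problem is $\Pi^{-1}w^*$. Below, $H_i,\mathcal C,\mathcal A,\bar w$ refer to the original features and $\Lambda=\lambda I$.

Since $\|\Pi\|\le1$ and $\|\Pi\mu\|\le1$, Lemma C.1 gives (H1). For (H2), let $\bar Z$ be the average of $Z_j$ over $j\ne i$. Its entries are $\prec p^{-1/2}$, so $\bar Z\prec1$. Jensen's inequality gives $\|(\mu+\bar Z)^\top v\|^2\le Cv^\top H_iv$. Hence

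$$\Pi^{-2}=I+\mu\mu^\top\le C(1+\|\bar Z\|^2)H_i,$$

which is (H2) for the transformed problem.

The traces $\operatorname{tr}_p[\mathcal A^{-1}\mathcal C(X)]$ and $\operatorname{tr}_p[B\mathcal A^{-1}\mathcal C(X)\mathcal A^{-1}]$, with $B\prec1$, change by $\approx0$ when $(\mathcal A,\mathcal C)$ is replaced by $(A,\mathsf C)$. Indeed, $\mathcal A\ge\mu\hat\Sigma\mu^\top$ bounds $\mathcal A^{-1/2}\mu$, so the part $\mu X\mu^\top$ of $\mathcal C(X)$ contributes $\prec1/p$. By Lemma C.2, each of $\mathbb E[ZXZ^\top]-\mathsf C(X)$ and $\mathcal A^{-1}-A^{-1}$ is, up to $\approx0$, a matrix of bounded rank and norm $\prec1$.

In particular $\mathcal C^*(\mathcal A^{-1})\approx\mathsf C^*(A^{-1})\approx\Sigma$, by (D.1). This condition is unchanged by $\Pi$, so Proposition B.1 applies. Transforming back, (B.2) holds for $w^*$ whenever $\Pi b\prec1$ and $B\prec1$, and (B.3) holds as well. The columns of $\mu$ are allowed choices of $b$.

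### E.3 Identifying the mean weights

Let $B$ be a fixed product of factors $A^{-1}$ and $\mathsf C(X)$. Then

$$
\begin{gathered}
J_1^\top BJ_1\approx\tfrac1\gamma\mathsf L^*(B),\qquad J_2^\top BJ_2\approx\tfrac1{2\gamma}K_2\mathsf N^*(B)K_2,\\
J_1^\top BJ_2\approx0,\qquad p^{-1/2}U^\top BJ_i\approx0\quad(i=1,2).
\end{gathered}\tag{E.1}
$$

To see this, replace $\theta_1,\dots,\theta_p$ by their unit vectors everywhere except in $\epsilon$. This changes $B$, $J_i$ and $p^{-1/2}U$ by $\prec p^{-1/2}$. The vector $(\sqrt d\,\theta_0,\sqrt{d/2}\,\epsilon)$ is independent of those unit vectors and of $V$, and it satisfies the hypothesis of (S2). That estimate gives (E.1).

The minimum over $v$ of $\lambda\|v\|^2+\operatorname{tr}[\hat\Sigma\,\mathcal E(v)]$ is attained at $\bar w$ and is nonnegative. So $\bar w^\top\mathcal A\bar w\le\mathbb E[\Upsilon^\top\hat\Sigma\Upsilon]\prec1$. Therefore $\bar w$, $\mu^\top\bar w$ and $\hat s_p=\hat\Sigma(\mathbb E\Upsilon-\mu^\top\bar w)$ are all $\prec1$. By Lemma C.2, the equation defining $\bar w$ becomes

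$$A\bar w\approx J_1\hat f+J_2\hat s_p+Ut,\qquad t=K_0\hat s_p-\tfrac1{2d}K_2\hat\Sigma K_2U^\top\bar w.\tag{E.2}$$

We claim that $Ut\approx0$. The other terms in (E.2) are $\prec1$, so $t\prec p^{-1/2}$ by (A.1). Since $U^\top\bar w/d\prec p^{-1/2}$, it follows that

$$K_0\hat s_p\prec p^{-1/2}.\tag{E.3}$$

Also $K_0U^\top\bar w\approx(\mu-J_2)^\top\bar w\prec1$. As $K_0$ is a fixed diagonal matrix, these two bounds give $\hat s_p^\top K_0U^\top\bar w\approx0$. Multiply (E.2) by $(Ut)^\top A^{-1}$ and use (E.1):

$$0\le(Ut)^\top A^{-1}Ut\approx t^\top U^\top\bar w\le\hat s_p^\top K_0U^\top\bar w\approx0.$$

Since $A\prec1$, the claim follows.

By (B.2), $s_p\approx\mu^\top\bar w$, and so $\hat s_p\approx\hat\Sigma(\bar y-s_p)$. If $(K_0)_{jj}\ne0$, then $\hat s_{p,j}\approx0$ by (E.3). Otherwise, Lemma C.2 and (E.1) give $s_{p,j}\approx(J_2^\top\bar w)_j\approx(\Gamma\hat s_p)_j$. These are the equations (2.3). Hence

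$$s_p\approx s,\qquad \bar w\approx A^{-1}(J_1\hat f+J_2\hat s).\tag{E.4}$$

### E.4 Closing the system

Combining (B.2), (E.1) and (E.4), we obtain

$$f_p\approx f,\qquad p^{-1/2}U^\top w^*\approx0,\qquad w^{*\top}Bw^*\approx\operatorname{tr}_p[BA^{-1}\Xi_pA^{-1}]\tag{E.5}$$

for $B=I$ and $B=\mathsf C(X)$. Here $\Xi_p$ is $\Xi$ with $\hat q$ replaced by $\hat q_p=\alpha^{-1}\hat\Sigma\,\mathcal E_p\hat\Sigma$. The same estimates give $K_0U^\top w^*\approx s-\Gamma\hat s$. This is the statistic called $s$ in [1], and it has the same limit as $s_p$ when $K_2\hat s=0$.

Expand $\mathcal E_p=\mathbb E[(\Upsilon-s_p-Z^\top w^*)^{\otimes2}]$ by Lemma C.2. The term $\frac1{2d}(K_2U^\top w^*)^{\otimes2}$ is $\approx0$ by (E.5), and the remaining terms give

$$\mathcal E_p-\mathcal E\approx q_p-q.$$

Taking $B=\mathsf C(X)$ in (E.5) gives $q_p\approx\mathsf C^*(A^{-1}\Xi_pA^{-1})$. Subtract the equation for $q$. By Proposition 2.1 and tightness of $\varpi$,

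$$q_p-q=\mathcal M_p(q_p-q)+o(1)\quad\text{in probability},$$

where $\mathcal M_p\to\mathcal M$ are linear maps on symmetric $m\times m$ matrices. Since $I-\mathcal M$ is invertible, $q_p-q$ tends to zero in probability, and so do $\mathcal E_p-\mathcal E$ and $\hat q_p-\hat q$. The formula for $\mathcal R_p$ follows from (B.3). The formula for $\|w^*\|^2$ is the case $B=I$ of (E.5).

### E.5 Conditioning on the alignment

Given $\varpi=\varpi_0$, the law of $\theta_0$ is reweighted by a density proportional to $\|\theta_0\|^{-k}\exp\big(-\|\varpi_0\|^2/(2\|\theta_0\|^2)\big)$. This density is bounded in $L^2$, so it suffices to prove convergence in probability without the reweighting.

Given $\theta_0$ as well, we may write

$$V=V'+\theta_0(\varpi_0-V'^\top\theta_0)^\top/\|\theta_0\|^2,$$

with $V'$ an independent standard Gaussian matrix. Replacing $V$ by $V'$ changes each entry of $U$ by $\prec p^{-1/2}$. The law of $V$ entered the proof only through (A.1), the trace limits of Appendix D, and (E.1). All three survive this change, so the argument applies at $\varpi_0$. ∎
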